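\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\x{\mathbf x}\def\y{\mathbf y}\def\w{\mathbf w}\def\e{\mathbf e}
\def\bu{\mathbf u}\def\bv{\mathbf v}\def\z{\mathbf z}\def\one{\mathbf 1}
\def\X{\mathbf X}\def\Z{\mathbf Z}\def\I{\mathbf I}\def\M{\mathbf M}
\def\A{\mathbf A}\def\W{\mathbf W}\def\U{\mathbf U}\def\V{\mathbf V}
\def\xib{\boldsymbol\xi}\def\wh{\widehat{\mathbf w}_\lambda}
\def\E{\mathbb E}\def\R{\mathbb R}\def\tr{\mathrm{tr}}
\def\dl{d_\lambda}\def\Bin{\mathrm{Bin}}

\title{Volume Sampling with $k$-wise Independent Draws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Volume sampling fits a ridge regression model from $O(\dl)$ labels, where
$\dl$ is the statistical dimension. No i.i.d.\ sampling scheme can do this.
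We ask how much independence is compatible with the guarantees of volume
sampling, and find that making every $k$ of the draws exactly independent
takes $\Theta(k\dl)$ labels. For every data matrix we construct a sequence
of $O(k\dl)$ indices that contains a determinantal sample, although any $k$
of its entries are i.i.d.\ draws from the leverage score distribution. The
prediction error bound of regularized volume sampling carries over at an
additive cost of $O(k\dl)$ labels, and a lower bound shows that this order is
optimal. The construction cancels the repulsion between sampled columns by
adding further volume samples in correlated pairs. It reduces the problem,
for all matrices at once, to locating the zeros of one scalar function.
\end{abstract}

\section{Introduction}

Let the columns $\x_1,\dots,\x_n$ of $\X\in\R^{d\times n}$ have labels
$\y=\X^\top\w^*+\xib$, where $\E\,\xib=0$ and
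$\mathrm{Var}[\xib]\preceq\sigma^2\I$. After paying for the labels in a set
$S\subseteq\{1..n\}$, we estimate $\w^*$ by
\[
\wh(S)=\Z_S^{-1}\X_S\y_S,\qquad \Z_S=\X_S\X_S^\top+\lambda\I .
\]
We assume that $\Z=\X\X^\top+\lambda\I$ is invertible. The leverage scores
are $\ell_i=\x_i^\top\Z^{-1}\x_i$, and their sum is the statistical dimension
$\dl$. Derezi\'nski and Warmuth \cite{dw} showed that if
$\lambda\|\w^*\|^2\le\sigma^2$, then regularized volume sampling of size
$s\ge\dl$ has mean squared prediction error
\begin{equation}\label{eq:dw}
\mathrm{MSPE}=\E_S\E_{\xib}\frac1n\|\X^\top(\wh(S)-\w^*)\|^2
\le\frac{\sigma^2\dl}{s-\dl+1}.
\end{equation}
They also showed that i.i.d.\ draws from any distribution may need
$\Omega(\dl\ln\dl)$ labels to bring this error below $\sigma^2$.

Some dependence between the draws is therefore necessary, but the lower bound
does not say what kind. In a volume sample the dependence is already visible
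in pairs, because similar columns repel each other. It is tempting to credit
the saving in labels to this repulsion. Can a sample be as good as a volume
sample if no two of its draws, or no hundred, show any dependence at all?

Call a random sequence $(i_1,\dots,i_s)\in\{1..n\}^s$ a \emph{$k$-wise
independent sample with marginal $q$} if each entry has law $q$ and any $k$
or fewer entries are independent. Such a sample retains many of the uses of an
i.i.d.\ one. For any quantity attached to the data points, whether or not the
linear model holds, the first $k$ moments of its importance-weighted average
are exactly the i.i.d.\ moments. All U-statistics of degree at most $k$ are
unbiased, including the usual variance estimate once $k\ge2$.

We show that $O(k\dl)$ draws of this kind can reproduce the guarantee
\eqref{eq:dw}, and that fewer cannot (Table \ref{tab:compare}). Thus, for any
fixed $k$, all correlations of order up to $k$ can be removed at the price of
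a constant factor in the number of labels.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
 & Independence & Number of draws\\\hline
i.i.d.\ sampling \cite{dw} & full & $\Omega(\dl\ln\dl)$\\
leveraged volume sampling, $\lambda=0$ \cite{dwh18} & $k=1$ & $O(d)$\\
\textbf{this paper} & any $k$ & $\Theta(k\dl)$
\end{tabular}
\caption{Worst-case number of identically distributed draws needed for an
expected inverse bound of the kind that underlies \eqref{eq:dw}.}
\label{tab:compare}
\end{table}

\subsection{Related work}

Volume sampling of size $s\ge d$ goes back to \cite{ab}. A volume sample of
size $d$ shuffled together with i.i.d.\ leverage score draws is the leveraged
volume sample of \cite{dwh18,dwh19}. It has exact leverage score marginals but
is not pairwise independent. The union of a determinantal and an independent
sample was analyzed for ridge regression in \cite{dlm}, and recent work on the
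corresponding fixed-size law includes \cite{rhee}. Our proof of Theorem
\ref{thm:ridge} is a variant of the adjugate calculations in this literature.
Barrier methods \cite{bss,ls,cp} also remove the logarithm, by letting each
choice depend on the earlier ones. We know of no published sampler that
combines $O(d)$ draws and these guarantees with exact independence of order
two or more.

Doron, Murtagh, Vadhan and Zuckerman \cite{dmvz} showed that \emph{every}
$k$-wise independent selection of edges by effective resistance sparsifies a
graph on $d$ vertices once about $d^{1+2/k}$ edges are kept. We instead ask
what the \emph{best} $k$-wise independent distribution achieves. Both extremes
have been studied for random graphs \cite{an} and for Boolean functions
\cite{bgp}, and our lower bound uses the moment-matching viewpoint of
\cite{bgp}.

Two further ingredients have precedents. The law of pairs of sets in
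\eqref{eq:pair} is a nonsymmetric determinantal process of a known type
\cite{boo,gbdk}. Absorbing a small error in the low-order marginals into a
fully independent component, as we do in Lemma \ref{lem:fixed}, is an idea
from \cite{agm}. What is new is the use of these pairs to cancel all
correlations of a volume sample up to order $k$, at a cost linear in $k$.

\subsection{Main results}

We obtain results of two kinds:
\begin{enumerate}
\item \textbf{Statistical}: matching upper and lower bounds on the number of
$k$-wise independent draws needed for ridge regression.
\item \textbf{Algorithmic}: samplers built from ordinary volume sampling,
exact for $k\le3$ and of arbitrary precision for all $k$.
\end{enumerate}

The \emph{determinantal sample} of $(\X,\lambda)$ is the random set
$B\subseteq\{1..n\}$ with $|B|\le d$ and
\[
P(B)=\lambda^{d-|B|}\det(\X_B^\top\X_B)/\det\Z .
\]
Its expected size is $\dl$. For $\lambda=0$ it is the volume sample of size
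$d$. Our central result is that $B$ can be planted in a $k$-wise independent
sample with a prescribed marginal. Below, $C$ is an absolute constant;
$C=3400$ works.

\begin{theorem}\label{thm:plant}
Let $k\ge1$, $\lambda\ge0$ and $\dl\ge1$, and put $R=\lceil30k\dl\rceil$.
Let $q$ be a distribution on $\{1..n\}$ with $sq_i\ge Ck\ell_i$ for all $i$.
Then there is a $k$-wise independent sample of size $s$ with marginal $q$
that always contains a set $B$ distributed as the determinantal sample
conditioned on $|B|\le R$. For $q_i=\ell_i/\dl$ it suffices that
$s\ge62k\dl$.
\end{theorem}

The conditioning only makes $B$ fit into the sample, and it is vacuous when
$\lambda=0$. For example, in every connected graph on $d+1$ vertices one can
draw $62kd$ edges, any $k$ of them i.i.d.\ by effective resistance, that
always contain a uniform spanning tree.

Mixing leverage scores with the uniform distribution gives the counterpart of
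\eqref{eq:dw}. The estimator uses each distinct label once, without
reweighting.

\begin{theorem}\label{thm:ridge}
Let $k\ge1$, $\lambda\ge0$, $\dl\ge1$ and $s>Ck\dl$. There is a $k$-wise
independent sample of size $s$, whose marginal is a mixture of the leverage
score and uniform distributions, such that its set $S$ of distinct indices
satisfies
\[
\E_S\,\Z_S^{-1}\preceq\Big(\frac{n}{s-Ck\dl}+3\Big)\Z^{-1}.
\]
Consequently, if $\lambda\|\w^*\|^2\le\sigma^2$, then
\[
\mathrm{MSPE}\le\frac{\sigma^2\dl}{s-Ck\dl}+\frac{3\sigma^2\dl}{n}.
\]
\end{theorem}

A term of order $\sigma^2\dl/n$ is unavoidable, since draws may repeat and
only $n$ labels exist. When $n>6\dl$, Theorem \ref{thm:ridge} brings the error
below $\sigma^2$ with $O(k\dl)$ draws. The matrix used for the lower bounds in
\cite{dw} shows that this is optimal for every $k$.

\begin{theorem}\label{thm:lower}
Let $\X=[\I,\dots,\I]\in\R^{d\times n}$ with $d\ge8$, and consider any
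$k$-wise independent sample of size $s$, with any marginal.
\begin{enumerate}
\item If $s\le kd/4$ and $0<\lambda\le2^{-(k+3)/2}/d$, then
$\mathrm{MSPE}\ge\sigma^2$ for some $\w^*$ with $\lambda\|\w^*\|^2=\sigma^2$.
\item If $s\le d\min\{k,\ln d\}/100$, then with probability at least $1/2$
the sampled columns do not span $\R^d$.
\end{enumerate}
\end{theorem}

Our last result concerns computation. We count exact arithmetic operations.

\begin{theorem}\label{thm:alg}
\begin{enumerate}
\item For $\lambda=0$ and $s\ge9d$, a $3$-wise independent sample of size $s$
with marginal $\ell_i/d$ that contains a volume sample can be drawn in
expected time $O(nd^2+s)$.
\item For all $\lambda\ge0$ and $N\ge k\ge1$, there is a random multiset of
expected size at most $\sqrt3(k+1)\dl$ that contains the determinantal sample
and has the following property. Its joint factorial moments of order at most
$k$ lie between $1-k/(2N)$ and $1$ times those of independent Poisson counts
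with means proportional to $\ell_i$. Given the roots of a polynomial that
depends only on $k$ and $N$, it can be drawn in expected time
$O(kN(n+d)d^2)$.
\end{enumerate}
\end{theorem}

Section \ref{sec:stat} proves Theorems \ref{thm:plant}, \ref{thm:ridge} and
\ref{thm:lower}. Section \ref{sec:alg} describes the samplers and proves
Theorem \ref{thm:alg}. Section \ref{sec:concl} lists what remains open.

\section{Statistical guarantees}\label{sec:stat}

We describe a random multiset with multiplicities $n_1,\dots,n_n$ by its
generating function $P(\bu)=\E\prod_iu_i^{n_i}$. The derivatives of $P$ at
$\one$ are the joint factorial moments. Merging independent multisets
multiplies their generating functions.

Write $f\simeq g$ if $f$ and $g$ have the same Taylor polynomial of degree $k$
at $\bu=\one$. This relation is preserved by products and by analytic
substitutions that fix $\one$. If a multiset of fixed size $s$ is listed in
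uniformly random order, then
\[
\partial_{a_1}\cdots\partial_{a_j}P(\one)
=s(s-1)\cdots(s-j+1)\Pr(i_1=a_1,\dots,i_j=a_j).
\]
So the list is $k$-wise independent with marginal $q$ exactly when
\begin{equation}\label{eq:criterion}
P(\bu)\simeq(q\cdot\bu)^s .
\end{equation}

Put $\bv_i=\Z^{-1/2}\x_i$, so that $\|\bv_i\|^2=\ell_i$, and let $\V$ have
these columns. With $\z=\bu-\one$, define
\[
\M(\bu)=\lambda\Z^{-1}+\sum_iu_i\bv_i\bv_i^\top
=\I+\sum_iz_i\bv_i\bv_i^\top .
\]
Then $\tr(\M(\bu)-\I)=\ell\cdot\z$. By the Cauchy--Binet formula, the
determinantal sample has generating function $F(\bu)=\det\M(\bu)$.

\subsection{Proof of Theorem \ref{thm:plant}}

We look for a generating function of the form $\det\phi(\M(\bu))$, where
$\phi$ is a scalar function. A zero of $\phi$ at the origin produces the
factor $F$. Agreement of $\phi$ with an exponential to order $k$ at $1$
produces Poisson moments. The difficulty is to keep all coefficients
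nonnegative, and the following condition does so for every $\X$.

\begin{lemma}\label{lem:positive}
Let $f$ be a real polynomial with $f(1)=1$ and no zeros of positive real part.
Then $\det f(\M(\bu))$ is the generating function of a random multiset.
\end{lemma}

\begin{proof}
The value at $\one$ is $1$, so we only need nonnegative coefficients. Up to a
positive constant, $f$ is a product of factors $t+a$ and $(t+a)^2+b^2$ with
$a\ge0$ and $b$ real, and it suffices to treat each factor. Write
\[
\M(\bu)+a\I=\W\U\W^\top,\qquad
\W=\big[\V,\ (\lambda\Z^{-1}+a\I)^{1/2}\big],\qquad
\U=\mathrm{diag}(u_1,\dots,u_{n+d}),
\]
where $u_{n+1}=\dots=u_{n+d}=1$. Let $u^T=\prod_{i\in T}u_i$. For a linear
factor, $\det(\W\U\W^\top)=\sum_{|T|=d}\det(\W_T)^2u^T$.

For a quadratic factor, let $e_r$ denote the sum of the principal $r\times r$
minors of a matrix. We have
$e_r((\W\U\W^\top)^2)=e_r(\U\W^\top\W\,\U\W^\top\W)$, and Cauchy--Binet applied
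to each minor on the right gives
\begin{equation}\label{eq:pair}
\det\big((\W\U\W^\top)^2+b^2\I\big)
=\sum_{r=0}^db^{2(d-r)}\sum_{|T|=|T'|=r}\det(\W_T^\top\W_{T'})^2\,u^Tu^{T'} .
\end{equation}
All coefficients are nonnegative.
\end{proof}

Our choice of $\phi$ imitates a parity check. The number of heads in $k+1$
fair coins, conditioned to be odd, has generating function proportional to
$(1+t)^{k+1}-(1-t)^{k+1}$. This number is never zero, and its first $k$ moments
are binomial. To obtain Poisson moments instead, set $c=\sqrt3$,
$\kappa=c(k+1)$ and
\[
\beta(t)=(1-t)\,\frac{1-e^{-2ct}}{2ct},\qquad
\phi(t)=e^{\kappa(t-1)}\big(1-\beta(t)^{k+1}\big),\qquad
\psi(t)=\frac{\phi(t)}t .
\]
All three functions are entire, since $\beta(0)=1$.

\begin{lemma}\label{lem:poisson}
The function $H(\bu)=\det\psi(\M(\bu))$ is the generating function of a random
multiset, and
\begin{equation}\label{eq:poisson}
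F(\bu)H(\bu)\simeq e^{\kappa\,\ell\cdot\z}.
\end{equation}
Moreover, $H(\mathbf 0)\ge e^{-\kappa\dl}$, and
$H(\bu)\le e^{\kappa\,\ell\cdot\z}$ whenever all $u_i\ge1$.
\end{lemma}

\begin{proof}
We use the inequality
\begin{equation}\label{eq:sine}
\sin^2x\le\frac{x^2}{1+x^2/3}\qquad(x\in\R).
\end{equation}
For $|x|\ge\pi$ the right side exceeds $1$. For $0<|x|<\pi$, pairing $j$ with
$-j$ and using convexity gives
$\sin^{-2}x=\sum_{j\in\mathbb Z}(x+j\pi)^{-2}
\ge x^{-2}+2\sum_{j\ge1}(j\pi)^{-2}=x^{-2}+\frac13$.

For $N\ge1$, define the polynomials
\begin{equation}\label{eq:phiN}
p_N(t)=\Big(1+\frac{ct}N\Big)^N,\quad
g_N(t)=(1-t)\frac{p_N(t)-p_N(-t)}{2ct},\quad
\phi_N=\frac{p_N^{k+1}-g_N^{k+1}}{p_N(1)^{k+1}} .
\end{equation}
Since $g_N(0)=1$ and $g_N(1)=0$, we have $\phi_N(0)=0$ and $\phi_N(1)=1$. For
real $y\neq0$ let $x=N\arctan(cy/N)$, so that $x^2\le3y^2$. The right side of
\eqref{eq:sine} increases with $x^2$, hence
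\[
\Big|\frac{g_N(\mathrm iy)}{p_N(\mathrm iy)}\Big|^2
=\frac{(1+y^2)\sin^2x}{3y^2}\le1 .
\]
The rational function $g_N/p_N$ is nonconstant and has no pole in the closed
right half-plane or at infinity. By the maximum principle, $|g_N|<|p_N|$ in
the open right half-plane. So $\phi_N$ has no zeros there, and Lemma
\ref{lem:positive} applies to $\psi_N(t)=\phi_N(t)/t$.

As $N\to\infty$, $\psi_N\to\psi$ locally uniformly. Hence
$\det\psi_N(\M(\bu))\to H(\bu)$ locally uniformly on $\mathbb C^n$, and the
coefficients converge. It follows that $H$ is entire, has nonnegative
coefficients, and satisfies $H(\one)=1$. Since $\beta(1)=0$,
\[
F(\bu)H(\bu)=e^{\kappa\,\ell\cdot\z}\det\big(\I-\beta(\M(\bu))^{k+1}\big)
=e^{\kappa\,\ell\cdot\z}\big(1+O(\|\z\|^{k+1})\big),
\]
which is \eqref{eq:poisson}.

On $[0,1]$ we have $0\le\beta(t)\le1-t$, so $\psi(t)\ge e^{\kappa(t-1)}$. For
$t\ge1$ we have $|\beta(t)|\le\min\{1,t-1\}$, so
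$0\le\psi(t)\le e^{\kappa(t-1)}$. Applying these to the eigenvalues of
$\M(\mathbf 0)$ and $\M(\bu)$ gives the two bounds.
\end{proof}

Lemma \ref{lem:poisson} already plants $B$, without conditioning, in a
multiset of expected size $\sqrt3(k+1)\dl$ whose moments up to order $k$ are
exactly Poisson. We next make the size fixed. Let
$\bar u=\ell\cdot\bu/\dl$, the generating function of one leverage score draw.

\begin{lemma}\label{lem:fixed}
There is a random multiset of size exactly $2R$ with generating function
$P(\bu)\simeq\bar u^{2R}$ that contains the determinantal sample conditioned
on $|B|\le R$.
\end{lemma}

\begin{proof}
We may ignore zero columns, since none of the functions depends on their
variables. Let $F_j,H_j$ be the homogeneous parts of degree $j$ in $\bu$, and
let $F_{\le R},F_{>R},H_{\le R},H_{>R}$ be the corresponding partial sums. The
conditioned sample has generating function
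$\widetilde F=F_{\le R}/F_{\le R}(\one)$. The error caused by truncation is
\[
\Delta=\frac{FH}{\widetilde F}-H_{\le R}
=H\Big(\frac F{\widetilde F}-1\Big)+H_{>R}.
\]

\emph{Step 1: the error is small.} Let
$\Omega=\{\z\in\mathbb C^n:\sum_i\ell_i|z_i|\le\frac12\}$. For $\z\in\Omega$,
let $\bu^+$ have entries $1+|z_i|$. Then
$\ell\cdot(2\bu^+-\one)\le\dl+1\le2\dl$. Nonnegativity of the coefficients,
Lemma \ref{lem:poisson} and $\kappa\le3.5k$ give
\[
|H(\bu)|\le e^{\kappa/2},\qquad
|H_{>R}(\bu)|\le2^{-R}H(2\bu^+)\le2^{-R}e^{2\kappa\dl}\le\eta:=e^{-13k\dl}.
\]
Similarly $|F_{>R}(\bu)|\le\eta$, because $F(2\bu^+)\le e^{2\dl}$. The moduli
of the eigenvalues of $\M(\bu)-\I$ sum to at most its nuclear norm, which is at
most $\frac12$. Hence $|F(\bu)|\ge\frac12$. From
\[
\frac F{\widetilde F}=\frac{1-F_{>R}(\one)}{1-F_{>R}/F}
\]
we get $|F/\widetilde F-1|\le3\eta/(1-2\eta)\le6\eta$. So $\Delta$ is analytic
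near $\Omega$, and on $\Omega$ it satisfies
$|\Delta|\le7\eta e^{\kappa/2}\le\epsilon:=e^{-9k\dl}$.

\emph{Step 2: its coefficients are small.} Write $f\ll g$ if each coefficient
of $f$ is at most, in absolute value, the corresponding coefficient of $g$.
Let $\Delta_j(\z)$ be the part of degree $j$ of the Taylor series of $\Delta$
at $\z=\mathbf 0$; its coefficients are real. For a multi-index $\gamma$ with
$|\gamma|=j\ge1$, the polydisc with radii $\gamma_i/(2j\ell_i)$ lies in
$\Omega$. By Cauchy's estimate, the coefficient of $\z^\gamma$ has absolute
value at most
\[
\epsilon\,(2j)^j\prod_{i:\gamma_i>0}\Big(\frac{\ell_i}{\gamma_i}\Big)^{\gamma_i}
\le\epsilon\,(2e)^j\,j!\prod_i\frac{\ell_i^{\gamma_i}}{\gamma_i!}.
\]
Thus $\Delta_j(\z)\ll\epsilon(2e\,\ell\cdot\z)^j$, which also holds for $j=0$.
Now substitute $\z=\bu-\bar u\one$. Since
$\ell\cdot(\bu+\bar u\one)=2\dl\bar u$, as polynomials in $\bu$ we have
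\[
D(\bu):=\sum_{j=0}^k\bar u^{R-j}\Delta_j(\bu-\bar u\one)
\ \ll\ \epsilon\sum_{j=0}^k(4e\dl)^j\,\bar u^R .
\]
The sum on the right is at most $2(4e\dl)^k\le e^{4k\dl}$. As
$e^{-5k\dl}\le e^{-\kappa\dl}\le H(\mathbf 0)$, we conclude that
$D\ll H(\mathbf 0)\,\bar u^R$.

\emph{Step 3: correcting the error.} Define
\[
P_1(\bu)=\sum_{j\le R}\frac{F_j(\bu)}{F_{\le R}(\one)}\,\bar u^{R-j},
\qquad
P_2(\bu)=\sum_{j\le R}H_j(\bu)\,\bar u^{R-j}+D(\bu).
\]
Both are homogeneous of degree $R$. The first describes the conditioned
determinantal sample, filled up to size $R$ with leverage score draws. The
second has nonnegative coefficients, because its term with $j=0$ is
$H(\mathbf 0)\bar u^R$, which dominates $D$. Let $\bu'=\bu/\bar u$. By
homogeneity and \eqref{eq:poisson},
\[
P_1P_2=\bar u^{2R}\,\widetilde F(\bu')
\Big(H_{\le R}(\bu')+\sum_{j\le k}\Delta_j(\bu'-\one)\Big)
\simeq\bar u^{2R}F(\bu')H(\bu')
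\simeq\bar u^{2R}e^{\kappa\,\ell\cdot(\bu'-\one)}=\bar u^{2R},
\]
since $\ell\cdot\bu'=\dl$. In particular $P_2(\one)=1$, so $P_2$ is a
generating function. Merging independent multisets with generating functions
$P_1$ and $P_2$ proves the lemma.
\end{proof}

Put $s_0=2R\le62k\dl$. Adding $s-s_0$ independent leverage score draws and
using \eqref{eq:criterion} proves the last sentence of Theorem
\ref{thm:plant}. A general marginal is a mixture with a leverage score
component, and we must ensure that this component always receives at least
$s_0$ draws.

\begin{lemma}\label{lem:binomial}
Let $\alpha=51s_0/s<1$. There is a random variable $L\in\{s_0..s\}$ that has
the same first $k$ moments as $\Bin(s,\alpha)$, and the same probabilities at
all values above $3s_0$.
\end{lemma}

\begin{proof}
Let $\pi_j$ be the binomial probabilities. For $j<3s_0$ we have
$\pi_{j+1}/\pi_j\ge(s-j)\alpha/(j+1)\ge16$. Since $k\le s_0$, it follows that
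\[
\pi_{2s_0+i}\ \ge\ 16^{s_0}\pi_{s_0}\ \ge\ 16^{s_0}\sum_{j<s_0}\pi_j
\qquad(0\le i\le k).
\]
Let $h_0,\dots,h_k$ be the Lagrange polynomials for the nodes
$2s_0,\dots,2s_0+k$. For $0\le j<s_0$,
\[
|h_i(j)|\le\binom{2s_0+k}k\binom ki\le2^{2s_0+2k}\le16^{s_0}.
\]
Remove the mass below $s_0$, and add $\sum_{j<s_0}\pi_jh_i(j)$ to the mass at
$2s_0+i$. All masses remain nonnegative. By the interpolation formula, the
expectation of every polynomial of degree at most $k$ is unchanged.
\end{proof}

The hypothesis of Theorem \ref{thm:plant} gives $\alpha<1$ and
$q_i\ge\alpha\ell_i/\dl$, so $q=\alpha\ell/\dl+(1-\alpha)q'$ for some
distribution $q'$. Draw the multiset of Lemma \ref{lem:fixed} and,
independently, $L$. Add $L-s_0$ independent leverage score draws and $s-L$
independent draws from $q'$. The resulting generating function is
\[
\E_L\big[P(\bu)\,\bar u^{L-s_0}(q'\cdot\bu)^{s-L}\big]
\simeq\E_L\big[\bar u^L(q'\cdot\bu)^{s-L}\big]
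\simeq\big(\alpha\bar u+(1-\alpha)\,q'\cdot\bu\big)^s=(q\cdot\bu)^s .
\]
The second step holds because the Taylor coefficients of order at most $k$ of
$\bar u^L(q'\cdot\bu)^{s-L}$ are polynomials in $L$ of degree at most $k$.
By \eqref{eq:criterion}, this proves Theorem \ref{thm:plant}.\qed

\subsection{Proof of Theorem \ref{thm:ridge}}

Use the construction just given with $q'$ uniform, and put
$\bar s=s-54s_0\ge s-Ck\dl>0$. Let $T\subseteq S$ be the union of $B$ and the
$s-L$ uniform draws, which are independent of $B$. Since
$\Z_S^{-1}\preceq\Z_T^{-1}$, it suffices to bound $\E\,\Z_T^{-1}$. Let $r=|B|$
and $m=|T\setminus B|$.

We first show that $m$ is large enough. By Lemma \ref{lem:binomial}, $s-L$
stochastically dominates $\min\{\Bin(s,1-\alpha),\,s-3s_0\}$, and therefore
also $\Bin(s-3s_0,1-\alpha)$, whose mean is at least $\bar s$. So the uniform
draws miss a given set $J$ with probability at most $e^{-\bar s|J|/n}$. Let
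$p=1-e^{-\bar s/n}$, and note that $1/p\le1+n/\bar s$. For $t\in[0,1]$,
expanding the product gives
\[
\E[t^m\mid B]
=\E\Big[\prod_{i\notin B}\big(t+(1-t)1_{\{i\notin T\}}\big)\,\Big|\,B\Big]
\le(1-p+pt)^{n-r}.
\]
Integrating over $t$ yields
\begin{equation}\label{eq:occupancy}
\E\Big[\frac{n-r+1}{m+1}\,\Big|\,B\Big]\le\frac1p .
\end{equation}

Write $\A_T=\X_T\X_T^\top$ and $\A=\X\X^\top$. The law of $m$ depends on $B$
only through $r$, and $T\setminus B$ is uniform given $B$ and $m$. Hence
\[
\Pr(T\mid r,m)=\frac{e_r(\A_T)}{\binom{n-r}m\,e_r(\A)}\qquad(|T|=r+m).
\]
Let $\Gamma_r(\A)$ be the coefficient of $t^r$ in $\mathrm{adj}(\I+t\A)$, with
$\Gamma_{-1}=0$. It has the eigenvectors of $\A$, and its $j$th eigenvalue is
the $r$th elementary symmetric polynomial of the other eigenvalues of $\A$.
Thus $e_r(\A_T)\I=\Gamma_r(\A_T)+\A_T\Gamma_{r-1}(\A_T)$. For $\lambda>0$ this
implies
\[
e_r(\A_T)\,\Z_T^{-1}\preceq\lambda^{-1}\Gamma_r(\A_T)+\Gamma_{r-1}(\A_T).
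\]
The matrix $\Gamma_r(\sum_iu_i\x_i\x_i^\top)$ is homogeneous of degree $r$ in
$\bu$ and affine in each $u_i$. So
$\Gamma_r(\A_T)=\sum_{J\subseteq T,\,|J|=r}\Gamma_r(\A_J)$. Counting the sets
$T$ that contain each $J$, we obtain
\begin{equation}\label{eq:conditional}
\E[\Z_T^{-1}\mid r,m]\preceq\frac1{e_r(\A)}
\Big(\lambda^{-1}\Gamma_r(\A)+\frac{n-r+1}{m+1}\,\Gamma_{r-1}(\A)\Big).
\end{equation}

It remains to average over $r$. Let $\lambda_1,\dots,\lambda_d$ be the
eigenvalues of $\A$. Let $Y=\sum_jY_j$, where the $Y_j$ are independent
Bernoulli variables with means $\lambda_j/(\lambda_j+\lambda)$. Then
$\Pr(Y=r)=\lambda^{d-r}e_r(\A)/\det\Z$, so $r$ has the law of $Y$ conditioned
on $Y\le R$. Also, the $j$th eigenvalue of
$\lambda^{d-r-1}\Gamma_r(\A)/\det\Z$ is $\Pr(Y-Y_j=r)/(\lambda_j+\lambda)$. By
\eqref{eq:occupancy} and \eqref{eq:conditional}, $\E\,\Z_T^{-1}$ is bounded by
the matrix with the eigenvectors of $\A$ and eigenvalues
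\[
\frac{\Pr(Y-Y_j\le R)+p^{-1}\Pr(Y-Y_j\le R-1)}{\Pr(Y\le R)\,(\lambda_j+\lambda)}
\le\frac{2+1/p}{\lambda_j+\lambda}
\le\frac{3+n/\bar s}{\lambda_j+\lambda}.
\]
Here we used $\Pr(Y\le R)\ge\frac12$, which follows from Markov's inequality,
and the fact that $Y-Y_j\le R-1$ implies $Y\le R$. This proves the matrix
inequality for $\lambda>0$.

For $\lambda=0$ we always have $r=d$, and
$e_d(\A_T)\A_T^{-1}=\Gamma_{d-1}(\A_T)$ for every $T$ of positive probability.
Then \eqref{eq:conditional} holds without its first term, and gives
$\E\,\Z_T^{-1}\preceq p^{-1}\Z^{-1}$.

Finally, the bias--variance calculation in \cite[Section 2.2]{dw} shows that
for any fixed $S$ with $\Z_S$ invertible, and $\lambda\|\w^*\|^2\le\sigma^2$,
\[
\E_{\xib}\|\X^\top(\wh(S)-\w^*)\|^2\le\sigma^2\,\tr(\X^\top\Z_S^{-1}\X).
\]
Taking the expectation over $S$ and using $\tr(\X^\top\Z^{-1}\X)=\dl$ gives the
bound on the MSPE.\qed

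\subsection{Proof of Theorem \ref{thm:lower}}

Fix a set of columns to which the marginal gives mass $p\le\frac12$. By
$k$-wise independence, the inclusion--exclusion sums for the event that the
sample misses this set are
\[
b_t=\sum_{j=0}^t(-1)^j\binom sjp^j\qquad(t\le k).
\]
By Bonferroni's inequalities, $b_t$ bounds the probability of this event from
below for odd $t\le k$, and from above for even $t\le k$. The same inequalities
hold for $(1-p)^s$ at every $t$. We also use $(1-p)^s\ge4^{-sp}$. Let $p_j$ be
the total mass of the columns equal to $\e_j$.

\subsubsection{Proof of Part 1}

Choose $j$ with $p=p_j\le1/d$, and let $t$ be the even member of $\{k,k+1\}$.
Then $sp\le t/4$. Since $t!\ge2(t/e)^t$ and $e/4<2^{-1/2}$, the probability
that $\e_j$ is never drawn is at least
\[
b_{t-1}\ge(1-p)^s-\binom stp^t\ge2^{-t/2}-\frac12\Big(\frac e4\Big)^t
\ge2^{-(k+3)/2}.
\]
Take $\w^*=\sigma\lambda^{-1/2}\e_j$. If $\e_j$ is never drawn, the $j$th
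coordinate of $\wh(S)$ is zero. Since $\X\X^\top=\frac nd\I$, the prediction
error is then at least $\sigma^2/(\lambda d)$. The assumption on $\lambda$
gives $\mathrm{MSPE}\ge\sigma^2$.

\subsubsection{Proof of Part 2}

Consider the $\lfloor d/2\rfloor$ coordinates of smallest mass. Each has
$p_j\le2/d$, so
\[
a_j:=(1-p_j)^s\ge4^{-2s/d}\ge\max\{0.97^k,\ d^{-0.03}\}.
\]
For a set of mass $p\le4/d$, the probability of missing it differs from
$(1-p)^s$ by at most
\[
|b_k-b_{k-1}|\le(esp/k)^k\le0.11^k\le\tfrac18\,0.97^{2k}.
\]
So $\e_j$ is missed with probability between $\frac78a_j$ and $\frac98a_j$.
Since $(1-p_j-p_l)^s\le a_ja_l$, two distinct vectors $\e_j,\e_l$ are both
missed with probability at most $\frac98a_ja_l$. Let $Y$ count the missed
coordinates among those considered, and let
$a=\sum_ja_j\ge\lfloor d/2\rfloor d^{-0.03}\ge3$. Then
\[
\Pr(Y>0)\ge\frac{(\E Y)^2}{\E Y^2}\ge\frac{(7a/8)^2}{\frac98(a+a^2)}
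\ge\frac{49}{96}>\frac12 .
\]
This completes the proof of Theorem \ref{thm:lower}.\qed

\section{Algorithms}\label{sec:alg}

Each factor in Lemma \ref{lem:positive} can be sampled by ordinary volume
sampling. For a matrix $\W$ of full row rank $r$, let $\mathrm{Vol}(\W)$ return
a set $T$ of $r$ columns with probability proportional to $\det(\W_T)^2$. For
$m$ columns, FastRegVol \cite{dw} does this in expected time $O(mr^2)$. A
linear factor needs one call. A quadratic factor needs the two calls in
Algorithm \ref{alg:pair}, where the second sample is attracted to the span of
the first. This attraction cancels the repulsion within $B$.

\begin{algorithm}[h]
\caption{PairVol$(\W,p)$, for $\W$ with $d$ orthonormal rows}\label{alg:pair}
\begin{algorithmic}[1]
\STATE Draw $\mathrm{Vol}(\W)$ and keep each element independently with
probability $p$, obtaining $T$
\STATE $T'\leftarrow\mathrm{Vol}(\W_T^\top\W)$, or $T'\leftarrow\emptyset$ if
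$T$ is empty
\RETURN the multiset $T+T'$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{ThreeWiseVol$(\X,s)$, for $\lambda=0$ and $s\ge9d$}\label{alg:three}
\begin{algorithmic}[1]
\STATE $\V\leftarrow(\X\X^\top)^{-1/2}\X$
\STATE Merge $\mathrm{Vol}(\V)$ with four independent outputs of
PairVol$(\V,\frac14)$
\STATE Add independent leverage score draws until the size is $s$
\RETURN the elements in uniformly random order
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:pair}
The output of PairVol$(\W,p)$ has generating function
$\det\big(p(\W\U\W^\top)^2+(1-p)\I\big)$, where $\U=\mathrm{diag}(\bu)$.
\end{lemma}

\begin{proof}
The set $\mathrm{Vol}(\W)$ contains a given $T$ with probability
$\det(\W_T^\top\W_T)$ \cite[Section 2.2]{lyons}. So a set $T$ of size $r$ is
obtained with probability $p^r(1-p)^{d-r}\det(\W_T^\top\W_T)$. Given $T$, the
set $T'$ has probability $\det(\W_T^\top\W_{T'})^2/\det(\W_T^\top\W_T)$, by
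Cauchy--Binet and $\W\W^\top=\I$. Multiply these and compare with
\eqref{eq:pair}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}}

For Part 1, Lemma \ref{lem:pair} shows that line 2 of Algorithm
\ref{alg:three} produces at most $9d$ elements, with generating function
$G(\bu)=\det f(\M(\bu))$ for $f(t)=t\,\big((t^2+3)/4\big)^4$. We have
\[
\ln f(1+z)=\Big(z-\frac{z^2}2+\frac{z^3}3\Big)
+\Big(2z+\frac{z^2}2-\frac{z^3}3\Big)+O(z^4)=3z+O(z^4).
\]
Hence $G\simeq e^{3\ell\cdot\z}$ with $k=3$. After line 3 the generating
function is $\bar u^sG(\bu/\bar u)\simeq\bar u^s$, so \eqref{eq:criterion}
applies. The algorithm makes nine calls to Vol, and the remaining draws take
time $O(n+s)$ with the alias method.

For Part 2, we sample from $\det\phi_N(\M(\bu))$, with $\phi_N$ as in
\eqref{eq:phiN}. This polynomial has at most $N'=N(k+1)$ real irreducible
factors. One of them is $t$, which yields $B$. For a factor with parameter $a$,
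the matrix $\W$ of Lemma \ref{lem:positive} satisfies $\W\W^\top=(1+a)\I$. We
call $\mathrm{Vol}(\W)$ for a linear factor, and
\[
\mathrm{PairVol}\Big(\frac{\W}{\sqrt{1+a}},\ \frac{(1+a)^2}{(1+a)^2+b^2}\Big)
\]
for a quadratic one. In both cases we discard the indices above $n$. Each
factor costs expected time $O((n+d)d^2)$.

Let $\omega=c/(N+c)$. Since $g_N(1)=0$,
\[
\det\phi_N(\M(\bu))\simeq\det\Big(\I+\omega\sum_iz_i\bv_i\bv_i^\top\Big)^{N'}.
\]
Apply the product rule to the derivative in $u_{a_1},\dots,u_{a_j}$ at $\one$,
where $j\le k$. The result is $(N'\omega)^j$ times an average over all
assignments of $\bv_{a_1},\dots,\bv_{a_j}$ to $N'$ groups, and the quantity
averaged is the product of the Gram determinants of the groups. By Hadamard's
inequality this product lies in $[0,\ell_{a_1}\cdots\ell_{a_j}]$. It equals the
upper end when the assignment is injective, which happens with probability at
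least $1-\binom j2/N'\ge1-k/(2N)$. This is the claimed comparison with Poisson
counts of means $N'\omega\ell_i$. The expected size is
$N'\omega\dl\le\sqrt3(k+1)\dl$.\qed

\section{Conclusions}\label{sec:concl}

The advantage of volume sampling over i.i.d.\ sampling does not require any
correlation among few draws. It survives exact $k$-wise independence, and the
number of labels needed is then $\Theta(k\dl)$.

Three questions remain. For $k\ge4$ we have not given an efficient sampler for
the exact fixed-size law of Theorem \ref{thm:plant}. Our matrix bound holds in
expectation, like that of \cite{dw}, and we do not know whether $O(k\dl)$
$k$-wise independent leverage score draws can give a two-sided spectral
approximation with certainty. Finally, our notion of independence concerns
draws with replacement, and the analogous problem for $k$-wise independent
inclusion indicators is open.

\end{document}
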